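\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\wh}{\widehat}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Block Eliminations with Orthonormal Panels:\\
A Backward Error Bound Linear in the Growth Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindquist, Luszczek, and Dongarra bounded the backward error of block LU factorization by $u\rho^2\kappa$, up to a polynomial in the dimension. Here $u$ is the unit roundoff, $\rho$ is the growth of the block Schur complements, and $\kappa$ is the condition number. We obtain the bound $u\rho$ by splitting the diagonal blocks so that each block column of $L$ is orthonormal. This needs no interchanges and leaves the exact Schur complements unchanged. The bound covers both the factorization and the solve, with growth measured on the computed Schur complements. It assumes only that the algorithm completes and that $u$ is small in terms of the dimension.

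Some change of splitting is necessary. The SVD-based formulation attains an error of order $u\rho^2\kappa$ on explicit $6\times6$ matrices in binary floating-point arithmetic. In the standard model of rounding, so does every deterministic splitting that sees only the diagonal blocks. A randomized splitting that sees one extra block attains $u\rho$ with high probability when $u\rho^2\kappa^2$ is sufficiently small. Finally, to first order in $u$, we remove the condition number from the bounds for the SVD-based formulation on symmetric positive definite and strictly diagonally dominant matrices.
\end{abstract}

\noindent\textbf{Key words.} Block LU, backward error, growth factor, Schur complement

\noindent\textbf{MSC codes.} 15A23, 65F05, 65G50

\section{Introduction}

Row interchanges are costly on large parallel machines. Block LU factorization avoids them by eliminating with whole diagonal blocks in a fixed order, and it is the core of block elimination with additive modifications (BEAM)~\cite{BEAM}. Lindquist, Luszczek, and Dongarra~\cite{LLD} proved that its relative backward error is at most $p(n)\,u\rho^2\kappa$ to first order, where $p$ is a polynomial. The classical bound for pointwise elimination is linear in the growth and has no condition number. The experiments in~\cite{LLD} also showed linear behavior, and its authors suggested that an argument with outer products might improve their theorem.

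We show that the answer depends on how each diagonal block is split between the two triangular factors, a choice that has no effect on the exact Schur complements. If the splitting comes from a QR factorization of the column panel, the backward error satisfies
\[
  \frac{\nF{E}}{\nF{A}}\le c\,n\,n_t n_b^2\,u\,\wh\rho .
\]
Here $c$ is an absolute constant, there are $n_t$ blocks of size at most $n_b$, and $\wh\rho$ is the computed block growth. This is our main result, Theorem~\ref{thm:main}. It holds whenever the algorithm completes and $c\,n\,n_tn_b^2u\le1$, however ill-conditioned the matrix or its diagonal blocks are.

Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:lu} proves an outer-product error bound, deduces the main result, and sharpens the first-order bounds of~\cite{LLD} for the SVD-based splitting of BEAM. Section~\ref{sec:local} shows that the general bound of~\cite{LLD} is attained by that splitting and, in the standard model of rounding, by every deterministic splitting that looks only at diagonal blocks. Section~\ref{sec:sketch} replaces the panel QR by a random checksum, at the price of a restriction on $u\rho^2\kappa^2$.

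\subsection{Block LU algorithms}
\label{sec:alg}

Let $A\in\mathbb{R}^{n\times n}$. Subscripts denote blocks, $\K_k$ is the set of scalar indices in block $k$, and $\T=\T_k$ is the set of blocks after the $k$th. Following~\cite{LLD}, we call the factors $L$ and $R$. In exact arithmetic, Algorithm~\ref{alg:lu} completes precisely when $A$ is \emph{block strongly nonsingular}, meaning that its leading principal block submatrices are nonsingular.

\begin{algorithm}[ht]
\caption{Block LU factorization of $A$ and solution of $Ax=b$}
\label{alg:lu}
\begin{algorithmic}[1]
\State $A^{(1)}\gets A$, \ $b^{(1)}\gets b$
\For{$k=1,\dots,n_t$}
  \State choose nonsingular $L_{kk},R_{kk}$ with $L_{kk}R_{kk}=A^{(k)}_{kk}$
  \State $L_{\T k}\gets A^{(k)}_{\T k}R_{kk}^{-1}$
  \State $R_{k\T}\gets L_{kk}^{-1}A^{(k)}_{k\T}$
  \State $A^{(k+1)}_{\T\T}\gets A^{(k)}_{\T\T}-L_{\T k}R_{k\T}$
\EndFor
\State \textbf{for} $k=1,\dots,n_t$: \ $y_k\gets L_{kk}^{-1}b^{(k)}_k$, \ $b^{(k+1)}_{\T}\gets b^{(k)}_{\T}-L_{\T k}y_k$
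\State \textbf{for} $k=n_t,\dots,1$: \ $x_k\gets R_{kk}^{-1}(y_k-R_{k\T}x_{\T})$
\end{algorithmic}
\end{algorithm}

We pad $A^{(k)}$ and $b^{(k)}$ with zeros to their original sizes, and set $A^{(n_t+1)}=0$ and $b^{(n_t+1)}=0$. We write $C_k$, $B_k$, and $D_k$ for the $k$th block column (the \emph{panel}), block row, and diagonal block of $A^{(k)}$. The $k$th block column of $L$ is $L_k$ and the $k$th block row of $R$ is $R_k$. The $i$th scalar column of $L$ is $l_i$ and the $i$th scalar row of $R$ is $r_i^T$.

A \emph{rule} is a way of carrying out lines 3--5. We consider the following ones.
\begin{itemize}
\item The \emph{identity rule}~\cite{DHS} takes $L_{kk}=I$ and $R_{kk}=D_k$.
\item The \emph{SVD rule}~\cite{BEAM,LLD} computes $D_k=U\Sigma V^T$ and takes $L_{kk}=U$ and $R_{kk}=\Sigma V^T$. The latter is kept in factored form, and the inverses are applied as $U^T$ and $V\Sigma^{-1}$.
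\item The \emph{orthonormal rule} computes a thin Householder QR factorization $QT$ of the unpadded panel. It takes $R_{kk}=T$ and lets $Q$ be the part of $L_k$ on and below the diagonal block. This accomplishes lines 3 and 4 at once. Systems with $L_{kk}$ are solved by a Householder QR factorization of $L_{kk}$, and systems with $R_{kk}$ by substitution.
\end{itemize}
Under the orthonormal rule, $R$ is upper triangular and each $L_k$ has orthonormal columns. Different block columns are not orthogonal to each other. The QR factorizations cost $O(n^2n_b)$ operations in total, and line 6 is unchanged.

\subsection{Norms and rounding errors}

We use the spectral and Frobenius norms and put $\kappa=\nF{A}\nt{A^{-1}}$, which is within a factor $\sqrt n$ of $\kappa_2(A)$. Hats mark computed quantities. In the \emph{standard model}, each arithmetic operation has a relative error of at most $u$, and there is no overflow or underflow. Matrix products are formed conventionally in working precision.

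The symbol $p(n)$ denotes a polynomial that may change between occurrences, and $O(\cdot)$ hides absolute constants. We use four results from Higham~\cite{Higham}, each valid when the $O(\cdot)$ terms are below an absolute constant.
\begin{enumerate}
\item[(F1)] Computing $C-XY$ with inner dimension $r$ gives an entrywise error of at most $O(ru)(|C|+|X||Y|)$ \cite[Sec.~3.5]{Higham}.
\item[(F2)] Substitution, in any ordering, with a triangular $T$ of order $r$ gives $(T+\Delta T)\wh z=a$ with $|\Delta T|\le O(ru)|T|$ \cite[Thm.~8.5]{Higham}.
\item[(F3)] Thin Householder QR of $C\in\mathbb{R}^{m\times r}$ returns $\wh Q,\wh T$ such that, for some $Q$ with orthonormal columns,
\[
\nF{C-Q\wh T}\le O(mru)\nF{C},\qquad \nF{\wh Q-Q}\le O(mr^{3/2}u)
\]
\cite[Lem.~19.3, Thm.~19.4]{Higham}.
\item[(F4)] Solving $Mz=a$ of order $r$ by Householder QR gives $(M+\Delta M)\wh z=a+\Delta a$, where $\nt{\Delta a}\le O(r^2u)\nt{a}$ and $\nt{\Delta Me_i}\le O(r^2u)\nt{Me_i}$ for all $i$ \cite[Thm.~19.5]{Higham}.
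\end{enumerate}
As in~\cite{LLD}, the SVD routine is assumed to be backward stable. That is, its relative residual and the departures of $\wh U$ and $\wh V$ from orthogonality are at most $p(n_b)u$.

\section{Block LU Factorization}
\label{sec:lu}

Demmel, Higham, and Schreiber~\cite{DHS} analyzed the identity rule and obtained $\kappa$ times the cube of the pointwise growth factor. The bound $\rho^2\kappa$ of \cite[Thm.~2.3, Cor.~2.5, Thm.~2.6]{LLD} is the best general one that we know. Both analyses pass through $\|L\|\|R\|$. The recent framework of Carson, Ma, and Shao~\cite{CMS} treats the partitioned algorithm with pointwise triangular factors and gives bounds in terms of $|\wh L||\wh R|$.

Our argument adapts the pointwise observation that each outer product $l_ir_i^T$ is a difference of consecutive Schur complements \cite[Lem.~9.6]{Higham}. The relevance of this observation was pointed out in \cite[Sec.~2.5]{LLD}. Higham's analysis of Bunch--Kaufman pivoting~\cite{H97} likewise bounds a product of factors when one factor alone is unbounded.

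Orthonormalizing a set of columns before inverting one of its square submatrices is a familiar device in cross approximation; see~\cite{OT} and, for related stability results, \cite{PN} and \cite[Sec.~10.3]{Epperly}. The same normalization occurs in Bebendorf's LU-based QR decomposition; see \cite[Sec.~2.3]{KS}. Khabou et al.~\cite{KDGG} also use a QR factorization in each panel, but they use it to select rows for interchange. We have not found a condition-free error bound for block LU on general matrices in these works.

\subsection{Growth factors}

We use the block growth factor of~\cite{LLD} in the Frobenius norm:
\[
  \alpha_k=\nF{A^{(k)}},\qquad
  \rho=\frac{\max_k\alpha_k}{\nF{A}} .
\]
Its spectral-norm version $\rho_2$ differs from $\rho$ by at most a factor $\sqrt n$. In exact arithmetic, every rule satisfies
\begin{equation}
\label{eq:telescope}
  L_kR_k=A^{(k)}-A^{(k+1)} .
\end{equation}
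So the growth always controls the product $L_kR_k$. It need not control the individual outer products $l_ir_i^T$, which can cancel when a block has more than one column. We measure their size by
\[
  \omega_k=\sum_{i\in\K_k}\nt{l_i}\nt{r_i}.
\]
Orthonormal columns prevent this cancellation. As a first consequence, they bring $\nt{L}\nt{R}$ within a factor $2n_t$ of its minimum. For comparison, the leading term of the bound in \cite[Thm.~2.6]{LLD} is $n_t^2\rho_2^2\kappa_2(A)\nt{A}$.

\begin{theorem}
\label{thm:norms}
Let $A$ be block strongly nonsingular. Every block LU factorization satisfies $\nt{L}\nt{R}\ge\rho_2\nt{A}$. In exact arithmetic, the orthonormal rule gives
\[
  \nt{L}\le\sqrt{n_t},\qquad \nt{R}\le2\sqrt{n_t}\,\rho_2\nt{A}.
\]
\end{theorem}
\begin{proof}
Each Schur complement is the product of the corresponding trailing submatrices of $L$ and $R$. This gives the lower bound. For the orthonormal rule, $\nt{L_k}=1$ and, by \eqref{eq:telescope}, $\nt{R_k}=\nt{L_kR_k}\le2\rho_2\nt{A}$. Now use $\nt{L}^2\le\sum_k\nt{L_k}^2$ and $\nt{R}^2\le\sum_k\nt{R_k}^2$.
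\end{proof}

\subsection{Backward error bounds}

Let $\wh\alpha_k,\wh\omega_k,\wh\rho$ be the quantities above for the computed Schur complements and factors. Define the errors of the individual steps by
\begin{align*}
  E_k&=\wh A^{(k)}-\wh A^{(k+1)}-\wh L_k\wh R_k,\\
  f_k&=\wh b^{(k)}-\wh b^{(k+1)}-\wh L_k\wh y_k,\\
  h&=\wh y-\wh R\wh x .
\end{align*}
We isolate what is needed from a rule in three hypotheses, for all blocks $k$ and all scalar indices $i$:
\begin{align}
  \nF{E_k}&\le\eps(\wh\alpha_k+\wh\omega_k),\tag{H1}\\
  \nt{f_k}&\le\eps\Bigl(\nt{\wh b^{(k)}}+\sum_{j\in\K_k}\nt{\wh l_j}\,|\wh y[j]|\Bigr),\tag{H2}\\
  |h[i]|&\le\eps\nt{\wh r_i}\nt{\wh x}.\tag{H3}
\end{align}
Square brackets denote scalar entries.

\begin{theorem}
\label{thm:outer}
Let $\wh\Omega=\sum_k(\wh\alpha_k+\wh\omega_k)$. If \textup{(H1)} holds, then
\[
  \nF{A-\wh L\wh R}\le\eps\wh\Omega .
\]
If also \textup{(H2)} and \textup{(H3)} hold and $n_t\eps\le1/5$, then $(A+E)\wh x=b$ for some $E$ with $\nF{E}\le4\eps\wh\Omega$.
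\end{theorem}
\begin{proof}
The first claim follows from $A-\wh L\wh R=\sum_kE_k$.

For the second, put $s_k=\wh b^{(k)}-\wh A^{(k)}\wh x$, so that $s_1=b-A\wh x$ and $s_{n_t+1}=0$. With $h_k$ the $k$th block of $h$, the definitions give
\[
  s_k-s_{k+1}=f_k+\wh L_kh_k-E_k\wh x .
\]
By (H3), $\nt{\wh L_kh_k}\le\eps\wh\omega_k\nt{\wh x}$ and $|\wh y[i]|\le(1+\eps)\nt{\wh r_i}\nt{\wh x}$. Also, $\nt{\wh b^{(k)}}\le\nt{s_k}+\wh\alpha_k\nt{\wh x}$. Hence (H2) gives
\[
  \nt{f_k}\le\eps\nt{s_k}+\eps\bigl(\wh\alpha_k+(1+\eps)\wh\omega_k\bigr)\nt{\wh x}.
\]
Bounding $E_k\wh x$ by (H1), we obtain
\[
  (1-\eps)\nt{s_k}\le\nt{s_{k+1}}+\eps\bigl(2\wh\alpha_k+(3+\eps)\wh\omega_k\bigr)\nt{\wh x}.
\]
Since $(1-\eps)^{-n_t}\le5/4$ and $3+\eps\le16/5$, iterating yields $\nt{s_1}\le4\eps\wh\Omega\nt{\wh x}$. Take $E=s_1\wh x^T/\nt{\wh x}^2$, or $E=0$ if $\wh x=0$.
\end{proof}

By the Cauchy--Schwarz inequality, $\sum_k\wh\omega_k\le\nF{\wh L}\nF{\wh R}$, so Theorem~\ref{thm:outer} recovers the form of the bound in~\cite{LLD}. Unlike that bound, it never pairs a column of $\wh L$ with an unrelated row of $\wh R$. We next check the hypotheses.

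\begin{lemma}
\label{lem:hyp}
Suppose that Algorithm~\ref{alg:lu} completes. There is an absolute constant $c_0$ such that the orthonormal rule satisfies \textup{(H1)--(H3)} with $\eps=c_0nn_b^{3/2}u$, provided $\eps\le1/5$. The SVD rule satisfies them with $\eps=p(n)u$, under the same proviso.
\end{lemma}
\begin{proof}
For either rule, (F1) bounds the trailing block of $E_k$ in the Frobenius norm by $O(n_bu)(\wh\alpha_k+\wh\omega_k)$, because
\[
  \bigl\||\wh L_k||\wh R_k|\bigr\|_F\le\sum_{i\in\K_k}\bigl\||\wh l_i||\wh r_i|^T\bigr\|_F=\wh\omega_k .
\]
It remains to treat the $k$th block column and block row of $E_k$, and then the solve.

Consider the orthonormal rule. By (F3), the $k$th block column of $E_k$ has norm $O(nn_b^{3/2}u)\wh\alpha_k$. Let $a$ be the column of $\wh A^{(k)}_{k\T}$ with scalar index $j$, and let $z$ be the corresponding column of $\wh R_{k\T}$. By (F4),
\[
  \nt{a-\wh L_{kk}z}\le O(n_b^2u)\Bigl(\nt{a}+\sum_{i\in\K_k}\nt{\wh l_i}\,|\wh r_i[j]|\Bigr).
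\]
Taking the Euclidean norm over $j$ bounds the rest of the $k$th block row of $E_k$ by $O(n_b^2u)(\wh\alpha_k+\wh\omega_k)$. This proves (H1). The forward solve treats $b$ as one more column, so the same estimates prove (H2). Finally, $\wh R$ is triangular, so (F2) gives $|h|\le O(nu)|\wh R||\wh x|$, which implies (H3).

For the SVD rule, let $\eta$ stand for quantities bounded by $p(n)u$. The diagonal block of $E_k$ has norm at most $\eta\wh\alpha_k$. The residuals
\[
  \wh L_{\T k}\wh\Sigma-\wh A^{(k)}_{\T k}\wh V
  \qquad\text{and}\qquad
  \wh R_{k\T}-\wh U^T\wh A^{(k)}_{k\T}
\]
also have norm at most $\eta\wh\alpha_k$. Multiplying them by the nearly orthogonal matrices $\wh V^T$ and $\wh U$ proves (H1), and (H2) follows in the same way.

In the back substitution, let $z$ be the computed value of $\wh y_k-\wh R_{k\T}\wh x_{\T}$. Its error in row $i$ is at most $\eta(|\wh y[i]|+\nt{\wh r_i}\nt{\wh x})$. Scaling by $\wh\Sigma^{-1}$ and multiplying by $\wh V$ gives $\wh V^T\wh x_k=\wh\Sigma^{-1}z+g$ with $\nt{g}\le\eta\nt{\wh x_k}$. The singular value in row $i$ is at most $2\nt{\wh r_i}$. Therefore $|h[i]|\le\eta(|\wh y[i]|+\nt{\wh r_i}\nt{\wh x})$. Substituting $|\wh y[i]|\le|h[i]|+\nt{\wh r_i}\nt{\wh x}$ proves (H3).
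\end{proof}

The next lemma bounds $\wh\omega_k$ directly in terms of computed quantities. It needs no forward error bound for the factors, which is why no condition number appears.

\begin{lemma}
\label{lem:absorb}
Suppose that \textup{(H1)} holds at step $k$, that $\wh L_k$ has full column rank with $\kappa_2(\wh L_k)\le\chi$, and that $\chi\sqrt{n_b}\,\eps\le1/5$. Then
\[
  \wh\alpha_k+\wh\omega_k\le4\chi\sqrt{n_b}\,\wh\rho\,\nF{A}.
\]
\end{lemma}
\begin{proof}
Put $\mu=\chi\sqrt{n_b}\ge1$ and $a=\wh\rho\nF{A}$. Then
\[
  \wh\omega_k\le\nt{\wh L_k}\sqrt{n_b}\,\nF{\wh R_k}\le\mu\nF{\wh L_k\wh R_k}.
\]
By the definition of $E_k$ and (H1), $\nF{\wh L_k\wh R_k}\le(2+\eps)a+\eps\wh\omega_k$. Since $\eps\le\mu\eps\le1/5$, we get $\frac45\wh\omega_k\le\frac{11}{5}\mu a$. Thus $\wh\alpha_k+\wh\omega_k\le a+\frac{11}{4}\mu a\le4\mu a$.
\end{proof}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\theta=c\,n\,n_tn_b^2u$, and suppose that $\theta\le1$. If Algorithm~\ref{alg:lu} with the orthonormal rule completes, then
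\[
  \nF{A-\wh L\wh R}\le\theta\,\wh\rho\,\nF{A},
\]
and the computed solution satisfies
\[
  (A+E)\wh x=b,\qquad \nF{E}\le\theta\,\wh\rho\,\nF{A}.
\]
\end{theorem}
\begin{proof}
Take $\eps=c_0nn_b^{3/2}u$ from Lemma~\ref{lem:hyp}. By (F3), we may enlarge $c_0$ so that every $\wh L_k$ is within $\eps$, in the spectral norm, of a matrix with orthonormal columns. Let $c=24c_0$, so that $24\sqrt{n_b}\,n_t\eps=\theta\le1$. Then
\[
  \kappa_2(\wh L_k)\le\frac{1+\eps}{1-\eps}\le\frac32 .
\]
Lemma~\ref{lem:absorb} with $\chi=3/2$ gives $\wh\Omega\le6\sqrt{n_b}\,n_t\wh\rho\nF{A}$. Hence $4\eps\wh\Omega\le\theta\wh\rho\nF{A}$, and Theorem~\ref{thm:outer} completes the proof.
\end{proof}

As in the classical pointwise theorem, $\wh\rho$ is the computed growth. To first order in $u$, it can be replaced by the exact growth, by the following argument.

Fix a block strongly nonsingular $A$, let $u\to0$, and suppose inductively that $\wh A^{(k)}\to A^{(k)}$. The computed QR factors of the panel, or SVD factors of the diagonal block, remain bounded. By backward stability, each of their limit points is an exact factorization. Since $D_k$ is nonsingular, the other operations of the step are continuous at such a point. So every limit point of $(\wh L_k,\wh R_k)$ is an exact outcome of the rule, and $\wh A^{(k+1)}\to A^{(k+1)}$. It follows that $\wh\rho\to\rho$. Moreover, a bound on $\omega_k$ that holds for all exact outcomes holds for $\wh\omega_k$ up to $o(1)$.

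The remaining factor of $\rho$ is needed for every matrix that exhibits growth.

\begin{proposition}
\label{prop:linear}
Let $A$ be block strongly nonsingular with $\rho>1$. For any rule, the standard model permits rounding errors for which $\nF{A-\wh L\wh R}=u\rho\nF{A}$.
\end{proposition}
\begin{proof}
Choose $k\ge2$ with $\alpha_k=\rho\nF{A}$. Give the last operation that forms each entry of $A^{(k)}$ the relative error $u$, and let all other operations be exact. Then $\wh A^{(k)}=(1+u)A^{(k)}$ and $A-\wh L\wh R=-uA^{(k)}$.
\end{proof}

\subsection{The SVD rule and diagonal dominance}

Theorem~\ref{thm:outer} also improves the analysis of the unchanged SVD rule. We call $A$ strictly block diagonally dominant by columns if
\[
  \sum_{i\ne j}\nt{A_{ij}}<\nt{A_{jj}^{-1}}^{-1}\qquad\text{for all }j,
\]
where the blocks are those of the elimination. Dominance by rows means that $A^T$ has this property.

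\begin{theorem}
\label{thm:svd}
For a block strongly nonsingular $A$, the SVD rule in exact arithmetic gives
\begin{equation}
\label{eq:consecutive}
  \omega_k\le\alpha_k\bigl(\sqrt{n_b}+\alpha_{k+1}\nt{A^{-1}}\bigr).
\end{equation}
Moreover, $\sum_k(\alpha_k+\omega_k)\le p(n)\nF{A}$ in each of the following cases:
\begin{enumerate}
\item $A$ is symmetric positive definite;
\item $A$ is strictly diagonally dominant, pointwise or blockwise, by rows or by columns;
\item $A^{-1}$ is strictly block diagonally dominant by rows or by columns.
\end{enumerate}
In these cases the relative backward errors of the factorization and the solve are at most $p(n)u+o(u)$, for fixed $A$ as $u\to0$.
\end{theorem}
\begin{proof}
Write $D_k=U\Sigma V^T$, with singular values $\sigma_i$. Since $L_k=C_kV\Sigma^{-1}$ and $R_k=U^TB_k$,
\begin{equation}
\label{eq:omega-svd}
  \omega_k=\sum_i\frac{\nt{C_kVe_i}\,\nt{B_k^TUe_i}}{\sigma_i}
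  \le\nF{C_kD_k^{-1}}\,\nF{B_k}.
\end{equation}
The inequality uses $Ve_i/\sigma_i=D_k^{-1}Ue_i$ and Cauchy--Schwarz.

The inverse of an unpadded Schur complement is the corresponding trailing submatrix of $A^{-1}$. Block inversion therefore gives
\[
  A^{(k)}_{\T k}D_k^{-1}=-A^{(k+1)}_{\T\T}(A^{-1})_{\T k},
\]
as in~\cite{DHS,LLD}. So $\nF{C_kD_k^{-1}}\le\sqrt{n_b}+\alpha_{k+1}\nt{A^{-1}}$, which proves \eqref{eq:consecutive}.

In case 1, we have $U=V$, $B_k=C_k^T$, and $0\preceq A^{(k)}\preceq A$. Let $z$ be $Ve_i$, placed in block $k$ and padded with zeros. Then
\[
  \nt{C_kVe_i}^2=\nt{A^{(k)}z}^2\le\nt{A}\,z^TA^{(k)}z=\nt{A}\,\sigma_i .
\]
Thus $\omega_k\le n_b\nt{A}$ and $\alpha_k\le\nF{A}$.

For cases 2 and 3 we use the following known facts, from \cite{DHS,GI} and \cite[Sec.~2.3]{LLD}.
\begin{itemize}
\item If $A$ is strictly diagonally dominant by columns, then $\nt{A^{(k)}_{\T k}D_k^{-1}}\le n_b^{3/2}$, and the largest entry grows by at most a factor of 2.
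\item If $A$ is strictly block diagonally dominant by columns, or $A^{-1}$ is so by rows, then $\nt{A^{(k)}_{ik}D_k^{-1}}\le1$ for $i>k$, and the largest block norm grows by at most a factor of 2.
\end{itemize}
Together with \eqref{eq:omega-svd}, these prove the claim for three of the six classes. The other three are their transposes. Transposing $A$ leaves $\alpha_k$ unchanged and swaps the two norms in each term of the sum in \eqref{eq:omega-svd}. So the claim holds for them as well.

The last statement follows from Theorem~\ref{thm:outer}, Lemma~\ref{lem:hyp}, and the limit argument after Theorem~\ref{thm:main}.
\end{proof}

By \eqref{eq:consecutive}, the bound for the SVD rule is quadratic in the growth only if two \emph{consecutive} Schur complements are large. This is consistent with the linear behavior seen in \cite[Sec.~2.4]{LLD}, where growth was induced by one small diagonal block.

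\subsection{Discussion}

Table~\ref{tab:compare} collects the first-order bounds. The column of previous results lists the bounds of~\cite{LLD} for factorizations whose $L$ has orthogonal diagonal blocks. Section~\ref{sec:local} shows that the last entry for the SVD rule is attained, and Proposition~\ref{prop:linear} does the same for the orthonormal rule.

\begin{table}[ht]
\centering
\caption{Relative backward error divided by $u$, omitting polynomials in $n$.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Matrix & Previous & SVD rule & Orthonormal rule\\
\midrule
symmetric positive definite & $\kappa^{1/2}$ & 1 & 1\\
point or block dominant by columns & 1 & 1 & 1\\
point or block dominant by rows & $\kappa$ & 1 & 1\\
inverse block dominant by rows & 1 & 1 & 1\\
inverse block dominant by columns & $\kappa$ & 1 & 1\\
general & $\rho^2\kappa$ & $\rho^2\kappa$ & $\rho$\\
\bottomrule
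\end{tabular}
\end{table}

Theorem~\ref{thm:main} applies in particular when the input is the modified matrix $\widetilde A$ of BEAM. It then gives a bound linear in the growth of $\widetilde A$, with no dependence on its condition number or explicit dependence on the modification tolerance. We do not analyze the Woodbury correction that BEAM may apply afterwards.

\section{Errors of local rules}
\label{sec:local}

The orthonormal rule reads the whole panel, whereas the earlier rules read only the diagonal block. We now show that this difference matters. For $G,K\ge1$ and $v,w\in\mathbb{R}^2$, consider the following matrix with $2\times2$ blocks:
\begin{equation}
\label{eq:example}
  A=\begin{bmatrix}
    G^{-1}I & e_1v^T & I\\
    -we_2^T & K^{-1}I & 0\\
    -I & 0 & 0
  \end{bmatrix}.
\end{equation}
Since $e_2^Te_1=0$, its unpadded Schur complements are
\begin{equation}
\label{eq:example-schur}
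  A^{(2)}=\begin{bmatrix}K^{-1}I & Gwe_2^T\\ Ge_1v^T & GI\end{bmatrix},
  \qquad
  A^{(3)}=GI-G^2K\,(v^Tw)\,e_1e_2^T .
\end{equation}
When $v$ and $w$ are nearly orthogonal, the second update can subtract two nearly equal numbers of size $G^2K$. The parameters $G$ and $K$ set the growth and the condition number independently.

\begin{lemma}
\label{lem:example}
If $\nt{v},\nt{w}\in[1,2]$ and $|v^Tw|\le1/(GK)$, then
\[
  2\le\nF{A}\le4,\qquad G/2\le\rho\le2G,\qquad 2K\le\kappa\le36K .
\]
\end{lemma}
\begin{proof}
Summing squares gives $6\le\nF{A}^2\le16$, $4G^2\le\alpha_2^2\le12G^2$, and $\alpha_3^2\le3G^2$. This proves the first two claims. The solution of $Ax=z$ is
\[
  x_1=-z_3,\qquad x_2=K(z_2+we_2^Tx_1),\qquad x_3=z_1-G^{-1}x_1-e_1v^Tx_2 .
\]
For $\nt{z}=1$, these blocks have norms at most $1$, $3K$, and $8K$, so $\nt{A^{-1}}\le9K$. Taking $z_1=z_3=0$ shows that $\nt{A^{-1}}\ge K$.
\end{proof}

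For these matrices, an error of order $uG^2K$ is therefore an error of order $u\rho^2\kappa\nF{A}$. The dimension is fixed, so no polynomial in $n$ can account for it.

\begin{theorem}
\label{thm:ieee}
Consider binary floating-point arithmetic with $t\ge6$ bits and $u=2^{-t}$, in which each multiplication and addition is rounded to nearest and there is no overflow or underflow. Let $G,K\ge1$ be powers of two with $uG^2K\le1$. In \eqref{eq:example}, take
\[
  v=\bigl(\tfrac54,\ \tfrac78\bigr)^T,\qquad
  w=\bigl(\tfrac78+2u,\ -\tfrac54-2u\bigr)^T .
\]
Use the identity rule, or the SVD rule with a routine that returns $U=V=I$ on positive multiples of $I$. Then Lemma~\ref{lem:example} applies, $\wh\rho=\rho$, and
\[
  \nF{A-\wh L\wh R}=\tfrac34\,uG^2K .
\]
There is also a floating-point vector $b$ such that $(A+E)\wh x=b$ implies $\nt{E}\ge\frac15uG^2K$.
\end{theorem}
\begin{proof}
The entries of $A$ are floating-point numbers. We have
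\[
  v[1]w[1]=\tfrac{35}{32}+\tfrac52u,\qquad
  v[2]w[2]=-\bigl(\tfrac{35}{32}+\tfrac74u\bigr).
\]
So $v^Tw=\frac34u\le1/(GK)$, and Lemma~\ref{lem:example} applies.

The first step gives $\wh L_{11}=I$, $\wh R_{11}=G^{-1}I$, and
\[
  \wh L_{21}=-Gwe_2^T,\quad \wh L_{31}=-GI,\quad \wh R_{12}=e_1v^T,\quad \wh R_{13}=I .
\]
Each entry of the update involves at most one nonzero term, and each nonzero product has a power of two as a factor up to sign. Hence $\wh A^{(2)}=A^{(2)}$.

The second step gives $\wh L_{22}=I$, $\wh R_{22}=K^{-1}I$, $\wh L_{32}=GKe_1v^T$, and $\wh R_{23}=Gwe_2^T$, again exactly. Floating-point numbers in $[1,2)$ are spaced $2u$ apart, and $35/32$ is one of them. So the two products displayed above round to $\pm(\frac{35}{32}+2u)$ and cancel. Thus $\wh A^{(3)}=GI$, and the last step is exact. The largest Schur complement norm is unaffected, so $\wh\rho=\rho$. The only nonzero entry of $A-\wh L\wh R$ is $-\frac34uG^2K$, in position $(5,6)$.

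For the solve, put $\bar w=(\frac78,-\frac54)^T$ and $d=\bar w-w=2u(-1,1)^T$. Let $b$ have blocks $e_2$, $Gd$, and $0$. Since $v^T\bar w=\frac{35}{32}-\frac{35}{32}$, the forward solve is exact, and $\wh y$ has blocks $e_2$, $G\bar w$, and $Ge_2$. The back substitution is also exact and gives
\[
  \wh x_3=e_2,\qquad \wh x_2=GKd,\qquad \wh x_1=\tfrac34uG^2K\,e_1 .
\]
Therefore $\nt{b-A\wh x}=\nt{(\wh L\wh R-A)\wh x}=\frac34uG^2K$. Also, $\nt{\wh x}^2\le1+8+\frac9{16}<3.1^2$. The claim follows from $\nt{E}\ge\nt{b-A\wh x}/\nt{\wh x}$.
\end{proof}

Taking $K=1$ gives uniformly well-conditioned matrices with error of order $u\rho^2$. Taking $G=1$ gives matrices with bounded growth and error of order $u\kappa$. The diagonal blocks are $G^{-1}I$, $K^{-1}I$, and $GI$, so BEAM makes no modification when its tolerance is below $1/\max(G,K)$, and it then commits the same error. A fused multiply-add removes only one of the two roundings, and the error in the update is still at least $\frac14uG^2K$.

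No other treatment of the diagonal block avoids this behavior in the standard model. Call a rule \emph{local} if $L_{kk}$ and $R_{kk}$ are determined by $k$ and $D_1,\dots,D_k$.

\begin{theorem}
\label{thm:local}
Fix a deterministic local rule, and let $G,K\ge1$ satisfy $uG^2K\le1$. There are orthonormal $v,w$, and rounding errors permitted by the standard model, for which the matrix \eqref{eq:example} has $\wh\rho=\rho$ and
\[
  \nF{A-\wh L\wh R}=\tfrac12uG^2K .
\]
For a suitable $b$, every $E$ with $(A+E)\wh x=b$ then has $\nt{E}\ge\frac12uG^2K$.
\end{theorem}
\begin{proof}
All operations will be exact except for one multiplication. The blocks $D_1=G^{-1}I$ and $D_2=K^{-1}I$ do not depend on $v$ or $w$, so neither does $L_{22}$. Since $R_{22}^{-1}=KL_{22}$, equation \eqref{eq:example-schur} gives
\[
  L_{32}=GKe_1v^TL_{22},\qquad R_{23}=GL_{22}^{-1}we_2^T .
\]
The first of the two products that form entry $(1,2)$ of $L_{32}R_{23}$ equals $G^2K\,v^T\Pi w$, where $\Pi=L_{22}e_1e_1^TL_{22}^{-1}$.

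The matrix $\Pi$ is a projector of rank one. So there are orthonormal $q_1,q_2$ and a scalar $\beta$ with $\Pi=q_1(q_1+\beta q_2)^T$. Changing the sign of $q_2$ if necessary, we may assume $\beta\le0$. Choose
\[
  v=\frac{q_1+q_2}{\sqrt2},\qquad w=\frac{q_1-q_2}{\sqrt2}.
\]
Then $v^Tw=0$ and $v^T\Pi w=(1-\beta)/2$. Give this one product the relative error $u/(1-\beta)\le u$. The result is
\[
  \wh A^{(3)}=GI-\tfrac12uG^2Ke_1e_2^T .
\]
This matrix is nonsingular and has Frobenius norm below $2G\le\alpha_2$, so $\wh\rho=\rho$. The only nonzero entry of $A-\wh L\wh R$ is $\frac12uG^2K$, in position $(5,6)$. If $b$ is the sixth column of $\wh L\wh R$, an exact solve returns the sixth unit vector, whose residual has norm $\frac12uG^2K$.
\end{proof}

\section{Elimination without panel reductions}
\label{sec:sketch}

On a parallel machine, the QR factorization of a panel requires a reduction across the panel, which BEAM does not need. By Lemma~\ref{lem:absorb}, however, it is enough that each $\wh L_k$ be well conditioned. We can arrange this by appending one random block row to $A$. The construction combines checksum rows~\cite{HA}, the updating of a sketch during elimination~\cite{MG}, and preconditioning by the triangular factor of a sketch~\cite{RT}.

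The \emph{checksum rule} draws $\Theta\in\mathbb{R}^{s\times n}$ with independent $N(0,1/s)$ entries and forms $Z^{(1)}=\Theta A$. At step $k$ it proceeds as follows.
\begin{enumerate}
\item Compute a thin Householder QR factorization $Z^{(k)}_k=Y_kR_{kk}$ of the $k$th block of the checksum row.
\item Compute $L_k=C_kR_{kk}^{-1}$ by substitution.
\item Compute $R_{k\T}$ and $A^{(k+1)}$ as under the orthonormal rule.
\item Set $Z^{(k+1)}_{\T}=Z^{(k)}_{\T}-Y_kR_{k\T}$, and pad $Z^{(k+1)}$ with zero columns.
\end{enumerate}
The solve is the same as for the orthonormal rule. Only $D_k$ and $Z^{(k)}_k$ are read to find $L_{kk}$ and $R_{kk}$. The checksum is updated like any other block row, and it adds $O(sn^2)$ operations.

In exact arithmetic, $Z^{(k)}=\Theta A^{(k)}$. In finite precision the computed panels depend on $\Theta$ through the rounding errors, so a probabilistic estimate cannot be applied to them directly. The proof below compares them with the exact panels.

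\begin{theorem}
\label{thm:sketch}
There are a polynomial $p$ and an absolute constant $c$ with the following property. Let $A$ be block strongly nonsingular, let $0<\delta<1$, and let
\[
  s\ge4(\sqrt{n_b}+\lambda)^2,\qquad \lambda=\sqrt{2\ln\bigl((2n_t+1)/\delta\bigr)} .
\]
With probability at least $1-\delta$ over $\Theta$, every completed run of the checksum rule with
\begin{equation}
\label{eq:small}
  p(n,s)\,u\,\max(\rho,\wh\rho)^2\kappa^2\le1
\end{equation}
satisfies
\[
  \nF{A-\wh L\wh R}\le c\,n_tn_b^{5/2}u\,\wh\rho\,\nF{A},
\]
and $(A+E)\wh x=b$ with $\nF{E}\le c\,n_tn_b^{1/2}(n+n_b^2)\,u\,\wh\rho\,\nF{A}$.
\end{theorem}
\begin{proof}
For an $s\times r$ standard Gaussian matrix, the largest singular value exceeds $\sqrt s+\sqrt r+\lambda$ with probability at most $e^{-\lambda^2/2}$. When $r\le s$, the smallest is below $\sqrt s-\sqrt r-\lambda$ with at most the same probability \cite[Thm.~II.13]{DS}. The exact panels $C_k$ do not depend on $\Theta$. Applying these estimates to $\sqrt s\,\Theta$ and to its products with orthonormal bases of the panels, we have with probability at least $1-\delta$ that $\nt{\Theta}\le2+\sqrt n$ and
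\begin{equation}
\label{eq:embed}
  \tfrac12\nt{C_kz}\le\nt{\Theta C_kz}\le\tfrac32\nt{C_kz}
  \qquad\text{for all $k$ and $z$.}
\end{equation}
Fix such a $\Theta$. The rest of the proof is deterministic.

By (F2), the $k$th block column of $E_k$ has norm $O(n_bu)\wh\omega_k$. The other estimates in Lemma~\ref{lem:hyp} are unchanged. So (H1) and (H2) hold with $\eps=O(n_b^2u)$, and (H3) holds with $\eps=O(nu)$. We will show by induction on $k$ that the singular values of $\wh L_k$ lie in $[0.6,2.4]$. Lemma~\ref{lem:absorb} with $\chi=4$ and Theorem~\ref{thm:outer} then give both conclusions.

Put $N=\max(\rho,\wh\rho)\nF{A}$ and $\sigma=\nt{A^{-1}}^{-1}\le N$. Write $\lesssim$ for inequality up to a polynomial in $n$ and $s$. The induction hypothesis involves only absolute constants, so these polynomials do not depend on $k$. We choose $p$ in \eqref{eq:small} large enough that each quantity below that is $\lesssim u(N/\sigma)^2$ is at most $1/100$.

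Assume the claim for all $i<k$. Lemma~\ref{lem:absorb} gives $\nF{E_i}\lesssim uN$ and $\nF{\wh R_i}\le\wh\omega_i/0.6\lesssim N$. By (F1) and (F3), $\nt{\wh Y_i}\le2$ and
\[
  \nF{\wh Z^{(i)}-\wh Z^{(i+1)}-\wh Y_i\wh R_i}\lesssim u\bigl(\nF{\wh Z^{(i)}}+N\bigr).
\]
Also, $\nF{\wh Z^{(1)}-\Theta A}\lesssim uN$. It follows that $\nF{\wh Z^{(i)}}\lesssim N$ for $i\le k$. Summing over $i<k$ gives matrices $F,F'$ with $\nF{F},\nF{F'}\lesssim uN$ and
\[
  M:=A-F=\sum_{i<k}\wh L_i\wh R_i+\wh A^{(k)},\qquad
  \Theta A-F'=\sum_{i<k}\wh Y_i\wh R_i+\wh Z^{(k)} .
\]
In particular, $\nt{M^{-1}}\le2/\sigma$.

Let $X$ be the block column whose $k$th block is $I$, whose later blocks are zero, and whose earlier blocks are determined by $\wh R_iX=0$ for $i<k$. Then
\[
  MX=\wh C_k,\qquad (\Theta A-F')X=\wh Z^{(k)}_k,\qquad A^{(k)}X=C_k .
\]
The first identity gives $\nt{\wh C_kz}\ge\frac\sigma2\nt{z}$ for all $z$.

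The matrix $A^{(k)}A^{-1}$ fixes every vector whose first $k-1$ blocks vanish, because the trailing submatrix of $A^{-1}$ inverts the Schur complement. The columns of $\wh C_k$ are such vectors. Using $X=M^{-1}\wh C_k$, we obtain
\begin{align*}
  C_k&=A^{(k)}A^{-1}(M+F)X=\wh C_k+A^{(k)}A^{-1}FM^{-1}\wh C_k,\\
  \wh Z^{(k)}_k&=\Theta\wh C_k+(\Theta F-F')M^{-1}\wh C_k .
\end{align*}
By (F3), $\wh Z^{(k)}_k+\Delta=Q\wh R_{kk}$, where $Q$ has orthonormal columns and $\nF{\Delta}\lesssim uN$. These three relations and the lower bound on $\nt{\wh C_kz}$ give, for all $z$,
\[
  \bigl|\nt{C_kz}-\nt{\wh C_kz}\bigr|\le\eta\nt{\wh C_kz},\qquad
  \bigl|\nt{\wh R_{kk}z}-\nt{\Theta C_kz}\bigr|\le\eta\nt{\wh C_kz},
\]
with $\eta\lesssim u(N/\sigma)^2$. So $\eta\le1/100$, and \eqref{eq:embed} yields
\[
  0.485\,\nt{\wh C_kz}\le\nt{\wh R_{kk}z}\le1.525\,\nt{\wh C_kz}.
\]
Hence the singular values of $\wh C_k\wh R_{kk}^{-1}$ lie in $[0.65,2.07]$, and $\kappa_2(\wh R_{kk})\lesssim N/\sigma$. By (F2),
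\[
  \nt{\wh L_k-\wh C_k\wh R_{kk}^{-1}}
  \le O(n_bu)\nF{\wh L_k}\nF{\wh R_{kk}}\nt{\wh R_{kk}^{-1}}
  \le\tfrac1{100}\nt{\wh L_k}.
\]
Therefore $\nt{\wh L_k}\le2.1$, and the smallest singular value of $\wh L_k$ is at least $0.62$. This completes the induction.
\end{proof}

The condition number enters Theorem~\ref{thm:sketch} through the assumption \eqref{eq:small}, but not through the error bound. We do not know whether that assumption can be removed. Theorem~\ref{thm:main} does not need it.

\section{Conclusions}

With orthonormal panels, the backward error of block LU is at most a polynomial in the dimension times $u\wh\rho$. This removes both the condition number and one power of the growth factor from the previous bound, and the remaining power is necessary in the standard model. The previous bound itself is sharp for general matrices under the SVD rule and, in the standard model, under every deterministic local rule. On the positive definite and diagonally dominant classes considered here, however, the SVD rule is already backward stable to first order. A random checksum row attains the linear bound without panel reductions, with high probability and under assumption \eqref{eq:small}. We have not optimized the dependence on the dimension or measured the parallel performance of the new rules.

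\begin{thebibliography}{99}

\bibitem{CMS} E. Carson, Y. Ma, and M. Shao, \emph{A framework for trackable and modular rounding error analysis}, arXiv:2610.35420, 2026.

\bibitem{DS} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{DHS} J. W. Demmel, N. J. Higham, and R. S. Schreiber, \emph{Stability of block LU factorization}, Numer. Linear Algebra Appl., 2 (1995), pp.~173--190.

\bibitem{Epperly} E. N. Epperly, \emph{Make the most of what you have: Resource-efficient randomized algorithms for matrix computations}, arXiv:2512.15929, 2025.

\bibitem{GI} A. George and Kh. D. Ikramov, \emph{Block LU factorization is stable for block matrices whose inverses are block diagonally dominant}, J. Math. Sci., 127 (2005).

\bibitem{H97} N. J. Higham, \emph{Stability of the diagonal pivoting method with partial pivoting}, SIAM J. Matrix Anal. Appl., 18 (1997), pp.~52--65.

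\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{HA} K.-H. Huang and J. A. Abraham, \emph{Algorithm-based fault tolerance for matrix operations}, IEEE Trans. Comput., C-33 (1984), pp.~518--528.

\bibitem{KDGG} A. Khabou, J. W. Demmel, L. Grigori, and M. Gu, \emph{LU factorization with panel rank revealing pivoting and its communication avoiding version}, arXiv:1208.2451, 2012.

\bibitem{KS} D. Kressner and A. \v{S}u\v{s}njara, \emph{Fast QR decomposition of HODLR matrices}, arXiv:1809.10585, 2018.

\bibitem{BEAM} N. Lindquist, P. Luszczek, and J. Dongarra, \emph{Using additive modifications in LU factorization instead of pivoting}, in Proc. 37th ACM International Conference on Supercomputing, 2023.

\bibitem{LLD} N. Lindquist, P. Luszczek, and J. Dongarra, \emph{The stability of block eliminations and additive modifications}, arXiv:2509.07305, 2025.

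\bibitem{MG} C. Melgaard and M. Gu, \emph{Gaussian elimination with randomized complete pivoting}, arXiv:1511.08528, 2015.

\bibitem{OT} I. Oseledets and E. Tyrtyshnikov, \emph{TT-cross approximation for multidimensional arrays}, Linear Algebra Appl., 432 (2010), pp.~70--88.

\bibitem{PN} T. Park and Y. Nakatsukasa, \emph{Accuracy and stability of CUR decompositions with oversampling}, arXiv:2405.06375, 2024.

\bibitem{RT} V. Rokhlin and M. Tygert, \emph{A fast randomized algorithm for overdetermined linear least-squares regression}, Proc. Natl. Acad. Sci. USA, 105 (2008), pp.~13212--13217.

\end{thebibliography}

\end{document}
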